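# Three Thresholds for Replacing a Noisy Teacher by an Incomplete One

Claude

*Autonomous unpublished manuscript*

**Abstract**

A membership oracle that withholds a random fraction $p$ of its answers can imitate one that flips a random fraction $\eta$ of them exactly when $p\le 2\eta$. We ask what it costs to replace the noisy oracle by the incomplete one when imitation is impossible.

We answer this question for classes over $\{0,1\}^n$ that can be exactly identified from polynomially many noisy queries in any fixed number $k\ge2$ of rounds. The worst-case number of incomplete queries has three phase transitions. It is polynomial up to $p=2\eta$. From there to $4\eta(1-\eta)$ it is exponential, but exponentially smaller than the domain. From there to the binary entropy $H(\eta)$ it is $2^n$ up to a polynomial factor. Beyond $H(\eta)$ it is infinite.

The main step shows that, for concepts with polynomially many positive points, the replacement has polynomial overhead for every $p<4\eta(1-\eta)$. This threshold is optimal. All the results are unconditional.

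*Key words:* Exact identification, membership query, persistent noise, query complexity, less noisy channel.

## 1 Introduction

A teacher can fail by not knowing an answer or by giving a wrong one. Angluin and Slonim [1] modeled the first kind of fault by the *incomplete* membership oracle $\mathrm{IMQ}^p$, which replies "I don't know" at each point with probability $p$. Goldman, Kearns, and Schapire [7] modeled the second by the *noisy* membership oracle $\mathrm{NMQ}^\eta$, which flips each label with probability $\eta$. Both kinds of fault are persistent, so repeating a query does not help.

Feldman and Shah [5] compared the two teachers. They proved that, if learning noisy parities is hard, some class is efficiently learnable with the incomplete teacher but not with the noisy one. In the other direction, they observed that $\mathrm{IMQ}^{2\eta}$ turns into $\mathrm{NMQ}^\eta$ when missing answers are filled in with coin flips. No such imitation exists for $p>2\eta$, since a uniformly random label can then be guessed only with error $p/2>\eta$.

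A learner, however, needs only to identify the target, and need not reproduce the noise. So suppose that a class can be learned from $\mathrm{NMQ}^\eta$. For which $p>2\eta$ can it still be learned from $\mathrm{IMQ}^p$, and at what price? We study this question in the setting of [7], exact identification from membership queries (MQs) alone, and measure the price in queries. We are not aware of earlier work on it.

**Theorem 1.1** *Fix $0<\eta<1/2$, $0\le p<1$ and an integer $k\ge2$. Call a concept class over $\{0,1\}^n$ **easy** if it can be identified with negligible error from $\mathrm{poly}(n)$ queries to $\mathrm{NMQ}^\eta$ asked in $k$ rounds. The following hold for identification from $\mathrm{IMQ}^p$.*

1. *If $p\le2\eta$, then $\mathrm{poly}(n)$ queries suffice for every easy class.*
2. *If $2\eta<p<4\eta(1-\eta)$, then there is $\epsilon>0$ such that $O(2^{(1-\epsilon)n})$ queries suffice for every easy class, and some easy class requires $\Omega(2^{\epsilon n})$.*
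3. *If $4\eta(1-\eta)<p\le H(\eta)$, then $2^n$ queries suffice for every easy class, and some easy class requires $2^n/\mathrm{poly}(n)$.*
4. *If $p>H(\eta)$, then some easy class cannot be identified with any number of queries.*

*The upper bounds hold with negligible error. The lower bounds hold for fully adaptive algorithms with error $1/3$.*

For $\eta=0.1$ the transitions occur at $p=0.2$, $p=0.36$ and $p\approx0.469$. Part 1 is the observation of Feldman and Shah.

Our main result lies behind the upper bound in part 2. Call a concept *$D$-sparse* if it has at most $D$ positive points. For sparse concepts, the incomplete teacher is a polynomial-cost substitute for noisy teachers that it cannot imitate.

**Theorem 1.2** *Let $0<\eta<1/2$, $0\le p<4\eta(1-\eta)$ and $k\ge1$. There is a constant $a=a(\eta,p,k)$ with the following property. Suppose that a class of $D$-sparse concepts can be identified with error $\delta$ from $q$ queries to $\mathrm{NMQ}^\eta$ in $k$ rounds. Then, for every $0<\beta\le1/2$, it can be identified with error $2\delta+\beta$ from $q(D/\beta)^a$ queries to $\mathrm{IMQ}^p$ in $k$ rounds.*

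The bound does not depend on the size of the domain. The threshold cannot be raised, because the hard class in part 3 of Theorem 1.1 is $\mathrm{poly}(n)$-sparse. The lower bound in part 2 shows that a factor $D^{\Omega(1)}$ is necessary for every $p>2\eta$.

The three thresholds are familiar in information theory. They mark where the binary symmetric channel is a degradation of the erasure channel, and where the erasure channel is *less noisy* and *more capable* in the sense of Körner and Marton [11] (see Nair [14]). The last two comparisons are known to extend to any *fixed* set of observations (see, for example, Polyanskiy and Wu [15]). This settles the case of one round and yields the upper bound in part 3. Part 4 follows from Shannon's coding theorem.

For adaptively chosen observations, the earlier results that we know of point the other way. Makur and Polyanskiy [12] note that making one channel in a network less noisy can make the whole network worse. The closest work is that of Ishai, Korb, Lou, and Sahai [10]. They show that, given an oracle that checks guesses, a receiver can obtain a secret hidden from any eavesdropper who cannot imitate its channel, even a less noisy one.

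Our lower bound in part 2 adapts their construction, and the one in part 3 uses a wiretap code of the kind found by Csiszár and Körner [3]. Both hide a description of the target in a small part of the domain, as Simon [16] and Feldman and Shah do. Our principal contribution is the positive direction. We show that the strict less noisy comparison survives any constant number of rounds of adaptivity, at a cost controlled by sparsity.

The idea of the proof is as follows. The new learner cannot generate the queries of the old one, since they depend on noise that it cannot reproduce. It is enough, however, to find a short list containing every *positive* point that the old learner is likely to query. Answers at negative points can be made up. Producing such a list is an estimation problem with one round fewer, which suggests an induction.

The obstacle is that the list depends on the very answers that we want to exchange. To avoid this, we color the domain at random and exchange the teachers on one color at a time, using a list computed without looking at that color. Reverse hypercontractivity lets each list cover the positive points of the preceding one.

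### 1.1 Organization

Section 2 defines the model and an order on teachers. Section 3 proves Theorem 1.2 and the upper bounds in Theorem 1.1. Section 4 proves the lower bounds.

## 2 Preliminaries

### 2.1 Exact Identification

A concept is a function $c:X\to\{0,1\}$ on a finite domain. We also write $c$ for its set of positive points, and we always take the sparsity bound $D$ to be at least $1$.

A *$(k,q)$-algorithm* is a randomized algorithm that asks at most $q$ queries in at most $k$ batches. Each batch may depend on earlier answers, and computation is unrestricted. The algorithm's *view* consists of its coins, queries and answers. It *identifies* a class $\mathcal C$ with error $\delta$ if, for every target $c\in\mathcal C$, it outputs $c$ with probability at least $1-\delta$. The probability includes the faults of the oracle. A function of $n$ is *negligible* if it is $n^{-\omega(1)}$.

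A *prior* is a distribution on a finite family of concepts. We allow a function to occur in the family under several names, in which case the task is to identify the name. There are finitely many deterministic $(k,q)$-algorithms with outputs in a given family. By the minimax theorem, an upper bound on the worst-case error therefore follows once we give, for every prior, an algorithm with that average error.

If $q$ queries with binary answers identify $\mathcal C$ with error at most $1/2$, then
$$|\mathcal C|\le2^{q+1},\tag{1}$$
because each setting of the coins allows at most $2^q$ outputs.

### 2.2 Faulty Membership Oracles

A *teacher* $W$ is a pair of distributions $W_0,W_1$ on a finite set $\Sigma$ of answers. A *$W$-table* for $c$ consists of independent entries $Y_x\sim W_{c(x)}$, one for each $x\in X$. The table is drawn once, and every query to $x$ returns $Y_x$. On label $b$, the teacher $\mathrm{IMQ}^p$ answers $\perp$ with probability $p$, and $\mathrm{NMQ}^\eta$ answers $1-b$ with probability $\eta$. Otherwise both answer $b$.

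A teacher is *positive* if $W_b(y)>0$ for all $b$ and $y$. Its Fisher information is
$$F_W(\pi)=\sum_{y\in\Sigma}\frac{(W_1(y)-W_0(y))^2}{(1-\pi)W_0(y)+\pi W_1(y)},\qquad 0\le\pi\le1 .$$

**Definition 2.1** *For positive teachers $W$ and $V$, we write $W\prec V$ if $0<F_W(\pi)<F_V(\pi)$ for all $\pi\in[0,1]$.*

This is a strict form of the less noisy order (*cf.* [12]).

A *mixture* of teachers chooses a component at random, independently at each point, and reports the component's name together with its answer. Components of weight zero are omitted. The Fisher information of a mixture is the corresponding weighted average. The *blank* teacher has a single answer and Fisher information $0$.

To *$\kappa$-scramble* a table is to replace each entry, independently with probability $\kappa$, by a uniform element of $\Sigma$.

**Lemma 2.2** *If $W\prec V$, then there are $\kappa\in(0,1)$ and a positive teacher $W^+\prec V$ such that $\kappa$-scrambling a $W^+$-table gives a $W$-table, and $F_W\le(1-\kappa)F_{W^+}$.*

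**Proof:** Put $W_b^+(y)=(W_b(y)-\kappa/|\Sigma|)/(1-\kappa)$. For small $\kappa$ this is a positive teacher, and $F_{W^+}\to F_W$ uniformly as $\kappa\to0$. By compactness, $W^+\prec V$ for small $\kappa$. Each numerator in $F_W$ is $(1-\kappa)^2$ times the one in $F_{W^+}$, and each denominator is at least $1-\kappa$ times the one in $F_{W^+}$. □

## 3 Replacement of Noisy by Incomplete MQs

Our induction concerns estimation problems more general than identification. We first define them and collect three tools.

A *quadratic loss* on a family $\mathcal C$ has the form
$$\ell(c,v)=\sum_{i\in I}w_i(c)\,(v_i-s_i(c))^2,\qquad v\in\mathbb R^I,$$
where $I$ is finite, the $s_i(c)$ are real and all $w_i(c)>0$. Under a prior $\mu$, the expected loss is minimized by the vector $v(\mu)$ with entries $\mathbf E[w_is_i]/\mathbf E[w_i]$. The loss is *$B$-bounded* if $\ell(c,v(\mu))\le B$ for every $c\in\mathcal C$ and every prior $\mu$ on $\mathcal C$.

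The *risk* of a random variable $P$, jointly distributed with $c$, is
$$R(P)=\min_{v(\cdot)}\mathbf E\,\ell(c,v(P)).$$
The minimum is attained by using the minimizer for the posterior. Two properties follow directly.

- **(R1)** If $Q$ is a randomized function of $P$, then $R(P)\le R(Q)$.
- **(R2)** If $\Pr[P\ne Q]\le\beta$ and the loss is $B$-bounded, then $R(P)\le R(Q)+B\beta$.

For (R2), apply the optimal estimator for $Q$ to $P$, using $v(\mu)$ on values that $Q$ never takes.

The first tool is the known comparison on a fixed set of points [12,15], in the form that we need.

**Lemma 3.1** *Let $W\prec V$, let $Y$ be a $W$-table and $Z$ a $V$-table for $c$, and fix $S\subseteq X$. Then $R(Z|_S)\le R(Y|_S)$ for every prior and every quadratic loss.*

**Proof:** Exchange the entries one at a time, conditioning on the others. This reduces the claim to $S=\{x\}$. The coordinates $i$ can be treated separately, and $w_i$ can be absorbed into the prior. It thus suffices to compare the least mean squared errors in estimating one real function $s(c)$.

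Put $b=c(x)$ and $\pi=\Pr[b=1]$. For each answer $y$,
$$\mathbf E\big[(s-\mathbf Es)\mathbf 1_{Y_x=y}\big]=\mathrm{Cov}(s,b)\,(W_1(y)-W_0(y)).$$
Hence the least error given $Y_x$ is $\mathrm{Var}(s)-\mathrm{Cov}(s,b)^2F_W(\pi)$. The same formula holds for $Z_x$ with $F_V$. □

The second tool is a weak form of the reverse hypercontractive inequalities of Borell [2] and Mossel, Oleszkiewicz, and Sen [13]. We include a short proof.

**Lemma 3.2** *Let $(Y_x,Y'_x)$, $x\in X$, be independent pairs, each taking every value in $\Sigma\times\Sigma$ with probability at least $\alpha>0$. Put $t=2+\alpha^{-3}$. For all nonnegative functions $f$ and $g$,*
$$\mathbf E[f(Y)^tg(Y')^t]\ge\big(\mathbf Ef(Y)\cdot\mathbf Eg(Y')\big)^t .$$

**Proof:** First take a single pair. We may normalize $\mathbf Ef=\mathbf Eg=1$. Let $u=f-1$, $v=g-1$ and $m=\max u+\max v$. Since $\mathbf Eu=0$, we have $|u|\le(\max u)/\alpha$, and likewise for $v$. Therefore $d=fg-1=u+v+uv$ satisfies $\mathbf Ed\ge-m^2/(4\alpha^2)$. With probability at least $\alpha$ both maxima are attained, and then $d\ge m$.

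For $d\ge-1$ we have $(1+d)^t\ge1+td+\frac{t(t-1)}2\max(d,0)^2$. Thus
$$\mathbf E(1+d)^t\ge1-\frac{tm^2}{4\alpha^2}+\frac{t(t-1)\alpha m^2}{2}\ge1 .$$
For several pairs, condition on all but the last and apply this case. Then apply induction to $f$ and $g$ averaged over their last coordinate. □

A *$(k,q)$-lister* is a $(k,q)$-algorithm that outputs a set of at most $q$ points containing all of its queries. The third tool says that a slightly better teacher turns an occasional discovery into an almost certain one.

**Lemma 3.3** *Let $W$ and $W^+$ be as in Lemma 2.2, and let $0<\gamma\le1/2$. For every $(k,q)$-lister with teacher $W$ and output $L$, there is a $(k,q\gamma^{-O(1)})$-lister with teacher $W^+$ and output $L^+$ such that, for every $c$ and $x$,*
$$\Pr[x\in L\mid c]\ge\gamma\quad\Longrightarrow\quad\Pr[x\notin L^+\mid c]\le\gamma .$$
*The exponent depends only on $W^+$ and $\kappa$.*

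**Proof:** Run $r$ copies of the lister in parallel, each on its own independent scrambling of the $W^+$-table, and output the union of their lists.

Fix $c$ and $x$ satisfying the hypothesis. Let $Y'$ be the $W^+$-table and $Y$ one scrambling of it. Lemma 3.2 applies with $\alpha=\kappa\min_{b,y}W_b^+(y)/|\Sigma|$. Let $f(Y)\in[0,1]$ be the probability that the lister includes $x$ when run on $Y$. Put $\sigma(Y')=\mathbf E[f(Y)\mid Y']$ and $\theta=(\gamma^2/2)^t$, and let $g$ be the indicator of $\sigma<\theta$. Then
$$\theta\ge\mathbf E[\sigma g]=\mathbf E[fg]\ge\mathbf E[f^tg^t]\ge(\gamma\Pr[\sigma<\theta])^t,$$
so $\Pr[\sigma<\theta]\le\gamma/2$.

Given $Y'$, the copies are independent. If $\sigma\ge\theta$, they all miss $x$ with probability at most $e^{-r\theta}$. This is at most $\gamma/2$ for $r=\lceil2/(\theta\gamma)\rceil$. □

We now state the general replacement theorem. It is convenient to prove it for all positive teachers, since the induction passes through mixtures.

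**Theorem 3.4** *For every $k\ge0$ and $W\prec V$ there is a constant $a$ such that the following hold for every prior on a family of $D$-sparse concepts and every $0<\beta\le1/2$.*

- *$\mathrm{Est}(k)$: For every $(k,q)$-algorithm with teacher $W$ and view $P$, there is a $(k,q(D/\beta)^a)$-algorithm with teacher $V$ whose view $P'$ satisfies $R(P')\le R(P)+B\beta$ for every $B$-bounded quadratic loss.*
- *$\mathrm{Cover}(k)$: For every $(k,q)$-lister with teacher $W$ and output $L$, there is a $(k,q(D/\beta)^a)$-lister with teacher $V$ whose output $L'$ satisfies $\Pr[c\cap L\not\subseteq L']\le\beta$, however the two runs are coupled given $c$.*

In the second case we say that the new lister *$\beta$-covers* the old one.

**Proof:** We read each of the two statements as quantified over all pairs $W\prec V$. Since $D/\beta\ge2$, constant factors can be absorbed into the exponent. An algorithm with no rounds does not use its teacher, so $\mathrm{Est}(0)$ holds. The next two lemmas supply the induction.

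**Lemma 3.5** *$\mathrm{Est}(k)$ implies $\mathrm{Cover}(k)$.*

**Proof:** Put $\gamma=\beta/(32D)$, and define the set of *heavy* points of $c$ by
$$K(c)=\{x\in c:\Pr[x\in L\mid c]\ge\gamma\}.$$
(Searching for the likely queries of another algorithm is an idea that goes back to Impagliazzo and Rudich [8].) The probability that $L$ contains a point of $c\setminus K(c)$ is at most $D\gamma$. It remains to list $K(c)$.

Lemmas 2.2 and 3.3 give a teacher $W^+\prec V$ and a $(k,q^+)$-lister for it, with $q^+=q\gamma^{-O(1)}$. Its output $L^+$ misses each heavy point with probability at most $\gamma$. Put $\lambda=\gamma/q^+$ and consider the quadratic loss
$$\ell(c,v)=\sum_{x\in K(c)}(v_x-1)^2+\lambda\sum_{x\notin K(c)}v_x^2 .$$
For an arbitrary prior, let $\pi_x=\Pr[x\in K(c)]$. The minimizer is
$$v_x=\frac{\pi_x}{\pi_x+\lambda(1-\pi_x)}\le\min\{1,\pi_x/\lambda\}.$$
Since $\sum_x\pi_x\le D$, every minimizer satisfies
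$$\sum_xv_x\le D/\lambda.\tag{2}$$
In particular, the loss is $2D$-bounded.

The indicator vector of $L^+$ has expected loss at most $D\gamma+\lambda q^+\le2D\gamma$. Apply $\mathrm{Est}(k)$ to $W^+\prec V$ with parameter $\gamma$. We obtain a $k$-round algorithm with teacher $V$ that asks $q^+(D/\gamma)^{O(1)}$ queries and has risk at most $4D\gamma$.

Let $v$ be the minimizer for this algorithm's posterior. Let $L'$ consist of its queries and all $x$ with $v_x\ge1/2$. By (2) there are at most $2Dq^+/\gamma$ such $x$, so $|L'|\le q(D/\beta)^{O(1)}$ always.

If $K(c)\not\subseteq L'$, the loss is at least $1/4$. By Markov's inequality this has probability at most $16D\gamma$. Under any coupling, a union bound gives
$$\Pr[c\cap L\not\subseteq L']\le17D\gamma\le\beta .$$
□ (Lemma 3.5)

**Lemma 3.6** *$\mathrm{Cover}(k)$ implies $\mathrm{Est}(k+1)$.*

**Proof:** Let $\mathcal A$ be a $(k+1,q)$-algorithm with teacher $W$. The set of all its queries is known after $k$ rounds, so it is the output of a $(k,q)$-lister $\mathcal A_0$.

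Take $W^+$ and $\kappa$ from Lemma 2.2, and fix an integer $J>1/\kappa$. For $1\le j\le J$, let $M_j$ be the mixture of $V$, the blank teacher and $W^+$ with respective weights
$$\frac{j-1}J,\qquad\frac1J,\qquad\frac{J-j}J .$$
We have $F_{M_1}=(1-1/J)F_{W^+}>F_W$ and $F_{M_{j+1}}-F_{M_j}=(F_V-F_{W^+})/J>0$. Hence
$$W\prec M_1\prec\dots\prec M_J .$$
By $J$ applications of $\mathrm{Cover}(k)$, there are $k$-round listers $\mathcal A_1,\dots,\mathcal A_J$ such that $\mathcal A_j$ uses teacher $M_j$ and $(\beta/J)$-covers $\mathcal A_{j-1}$. The number $J$ and the teachers $M_j$ depend only on $W$ and $V$. All the lists therefore have size $q(D/\beta)^{O(1)}$.

We run these listers on one probability space. Draw $c$ from the prior. Given $c$, independently draw a $W^+$-table $Y$, a $V$-table $Z$, and a uniform coloring $\phi:X\to\{1,\dots,J\}$. For $0\le j\le J$, define the hybrid table
$$T_j(x)=\begin{cases}Z_x&\text{if }\phi(x)\le j,\\ Y_x&\text{if }\phi(x)>j.\end{cases}$$
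For $j\ge1$, blanking the entries of color $j$ in $T_{j-1}$ or in $T_j$ gives the same table. With the component names attached, it is an $M_j$-table. Run $\mathcal A_j$ on it with independent coins $r_j$, and let $L_j$ be the output. Define
$$P_j=(\phi,\,r_j,\,L_j,\,T_{j-1}|_{L_j}),\qquad Q_j=(\phi,\,r_j,\,L_j,\,T_j|_{L_j}).$$
Finally, run $\mathcal A$ on an independent $\kappa$-scrambling of $T_0=Y$. Let $Q_0$ be its view and $L_0$ its set of queries.

For each $0\le j\le J$, the variable $Q_j$ is produced by a procedure $\Pi_j$ that is given $\phi$, uses its own independent coins, and reads $T_j$ only at the points of $L_j$. We claim that
$$R(Q_j)\le R(P_j)\qquad(1\le j\le J),\tag{3}$$
$$R(P_{j+1})\le R(Q_j)+B\beta/J\qquad(0\le j<J).\tag{4}$$

To prove (3), let $G$ consist of $\phi$, $r_j$, $L_j$ and the entries of $T_j$ at those points of $L_j$ whose color is not $j$. Let $S$ be the set of the remaining points of $L_j$. Then $P_j$ is equivalent to $(G,Y|_S)$, and $Q_j$ is equivalent to $(G,Z|_S)$.

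The variable $G$ determines $S$ and is computed without any entry of color $j$. Given $c$ and $G$, the entries of $Y$ and $Z$ on $S$ thus retain their original product distributions. Apply Lemma 3.1 to the posterior of $c$ given $G$, and average over $G$. This gives (3).

To prove (4), note that $P_{j+1}$ is the record of an adaptive reading of $T_j$ at exactly the points of $L_{j+1}$. Given $c$ and $P_{j+1}$, the other entries of $T_j$ are still independent. Each has the distribution prescribed by its color and its label.

Form $\widetilde T$ from $T_j$ by redrawing each entry in $c\setminus L_{j+1}$ independently, as if its label were $0$. Given $c$ and $P_{j+1}$, *all* entries of $\widetilde T$ outside $L_{j+1}$ are now independent answers to the label $0$. The conditional distribution of $\widetilde T$ therefore does not depend on $c$.

Let $\widetilde Q$ be the result of running $\Pi_j$ on $\widetilde T$, with the coins that produced $Q_j$. It is a randomized function of $P_{j+1}$, so (R1) gives $R(P_{j+1})\le R(\widetilde Q)$. If $c\cap L_j\subseteq L_{j+1}$, then $\widetilde T$ and $T_j$ agree on $L_j$, and hence $\widetilde Q=Q_j$. By the covering property, this inclusion fails with probability at most $\beta/J$. Now (R2) gives (4).

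Chaining (3) and (4) yields $R(Q_J)\le R(Q_0)+B\beta$. Since $T_J=Z$, an algorithm with teacher $V$ can produce $Q_J$. It chooses $\phi$, runs $\mathcal A_J$ for $k$ rounds, and reads the rest of $L_J$ in one more round. It asks at most $|L_J|\le q(D/\beta)^{O(1)}$ queries. □ (Lemma 3.6)

Starting from $\mathrm{Est}(0)$, the two lemmas give both statements for every $k$. □ (Theorem 3.4)

We now specialize to the incomplete and noisy teachers. By the minimax theorem, the following corollary implies Theorem 1.2.

**Corollary 3.7** *Let $p<4\eta(1-\eta)$ and $k\ge1$. There is $a\ge1$ such that the following holds for every prior on a family of $D$-sparse concepts and every $0<\beta\le1/2$. If a $(k,q)$-algorithm with $\mathrm{NMQ}^\eta$ has average error $\delta$, then some $(k,q(D/\beta)^a)$-algorithm with $\mathrm{IMQ}^p$ has average error at most $2\delta+\beta$.*

**Proof:** A learner can discard answers, so we may assume $p>0$. Since $1-p>(1-2\eta)^2$, there is $\xi\in(0,\eta)$ with $(1-p)(1-2\xi)^2>(1-2\eta)^2$. Let $W=\mathrm{NMQ}^\eta$. Let $V$ be obtained from $\mathrm{IMQ}^p$ by flipping each answer other than $\perp$ with probability $\xi$. Both teachers are positive, and
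$$F_W(\pi)=\frac{4(1-2\eta)^2}{1-(1-2\eta)^2(1-2\pi)^2}<\frac{4(1-p)(1-2\xi)^2}{1-(1-2\xi)^2(1-2\pi)^2}=F_V(\pi).$$

Use the loss $\ell(c,v)=\|v-e_c\|_2^2$, where $e_c$ is the unit vector indexed by $c$. Its minimizer is the posterior itself, so the loss is $2$-bounded. The given algorithm has risk at most $2\delta$. Theorem 3.4, with parameter $\beta/2$, gives an algorithm with teacher $V$ and risk at most $2\delta+\beta$.

If $v$ denotes the posterior of the new algorithm, its risk is $\mathbf E[1-\|v\|_2^2]\ge\mathbf E[1-\max_cv_c]$. The right side is the error of outputting the most likely concept. □

An arbitrary class can be made moderately sparse by first learning an approximation to the target.

**Corollary 3.8** *If $p<4\eta(1-\eta)$, there is $\epsilon=\epsilon(\eta,p,k)>0$ such that every easy class can be identified with negligible error from $O(2^{(1-\epsilon)n})$ queries to $\mathrm{IMQ}^p$.*

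**Proof:** Let $\mathcal A$ be a $(k,q)$-algorithm with $\mathrm{NMQ}^\eta$ that identifies $\mathcal C$, where $q=\mathrm{poly}(n)$ and the error $\delta$ is negligible. Fix a prior. With $a$ from Corollary 3.7, put
$$\epsilon=\frac1{6a},\qquad\beta=2^{-\epsilon n},\qquad D=\left\lceil\frac{q+1+n}{(1-p)\beta^2}\right\rceil .$$
Form $S$ by including each point independently with probability $\beta^2$, and query $S$. Let $G$ consist of $S$ and the answers, and choose $c_0\in\mathcal C$ consistent with $G$. Call the target *far* if it differs from $c_0$ at more than $D$ points. By (1) and a union bound, this has probability at most $2^{q+1}e^{-(1-p)\beta^2D}\le\beta$.

Given $G$, consider the functions $c\oplus c_0$ on $X\setminus S$, each named by $c$. Either oracle for $c$ provides the same kind of oracle for this function, and the faults outside $S$ are independent of $G$.

Let $\mathcal A_G$ be the algorithm for this family that runs $\mathcal A$, adds $c_0(x)$ to the answer at each $x\notin S$, and supplies $0$ at points of $S$. Let $e(G)$ be its average error under the posterior given $G$. A run of $\mathcal A$ on a fresh noisy table for $c$ is independent of $S$, so it meets $S$ with probability at most $q\beta^2$. Hence $\mathbf Ee(G)\le\delta+q\beta^2$.

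Condition the posterior on the target not being far. The resulting family is $D$-sparse, so we can apply Corollary 3.7 to $\mathcal A_G$ and run the algorithm that it provides. Given $G$, the error is at most $\Pr[\text{far}\mid G]+2e(G)+\beta$. (If the target is surely far, this bound is trivial.)

Finally, give up at the start if $|S|>\beta2^n$. By Markov's inequality this has probability at most $\beta$. The total error is at most $2\delta+2q\beta^2+3\beta$, which is negligible. The number of queries is at most
$$\beta2^n+q(D/\beta)^a\le2^{(1-\epsilon)n}+\mathrm{poly}(n)\,2^{n/2}.$$
Neither bound depends on the prior, so the minimax theorem completes the proof. □

The last upper bound uses the known fact that, for $p\le H(\eta)$ and any random bit $b$, the answer of $\mathrm{IMQ}^p$ has at least as much mutual information with $b$ as the answer of $\mathrm{NMQ}^\eta$ [14, Claim 4].

**Lemma 3.9** *If $p\le H(\eta)$, every easy class can be identified with negligible error by querying $\mathrm{IMQ}^p$ at all $2^n$ points.*

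**Proof:** Fix a prior, and let $Y$ and $Z$ be the noisy and incomplete tables. Exchange their entries one at a time, applying the fact above conditionally on the other entries. This gives $H(c\mid Z)\le H(c\mid Y)$ for the conditional entropies.

Let $q$ and $\delta$ be the number of queries and the error of the noisy learner. Fano's inequality and (1) give $H(c\mid Y)\le H(\delta)+\delta(q+1)$, which is negligible. Every distribution $v$ satisfies $1-\max_cv_c\le H(v)$. So the most likely concept given $Z$ is wrong with probability at most $H(c\mid Z)$. Apply the minimax theorem. □

## 4 Separation of Noisy from Incomplete MQ Models

We now construct the hard classes. In the first two constructions, the domain contains a *header* and many disjoint *cells*. The header tells the noisy learner which cell to read, and that cell describes the target. Concepts are $0$ wherever no value is specified.

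We say that an algorithm *names* a cell if it queries a point of it. Its output will count as naming one more cell.

The first construction is the distance test of Ishai, Korb, Lou, and Sahai [10], with the concept itself playing the role of their oracle.

**Theorem 4.1** *If $p>2\eta$, there is a class that is easy with two rounds and requires $2^{\Omega(n)}$ queries to $\mathrm{IMQ}^p$.*

**Proof:** Fix $\zeta$ with $\eta<\zeta<p/2$, and put $h=\lfloor n/2\rfloor$. Reserve a header of $h$ points and a cell of $nh$ points for every $v\in\{0,1\}^h$. For $r\in\{0,1\}^h$, the concept $c_r$ spells $r$ in the header. It spells $n$ copies of $r$ in each cell $v$ within Hamming distance $\zeta h$ of $r$.

The noisy learner reads the header and obtains a string $v$. It then reads cell $v$ and takes bitwise majorities. By Hoeffding's inequality its error is $2^{-\Omega(n)}$.

Now choose $r$ uniformly, and consider an algorithm that asks $q$ queries to $\mathrm{IMQ}^p$. Let the output $c_v$ name cell $v$. Run the algorithm on the function that has header $r$ and empty cells. Given its view and the erasure pattern, the erased bits of $r$ are uniform. For the $i$-th named cell, the number of erased positions at which its index differs from $r$ therefore has distribution $\mathrm{Bin}(h,p/2)$.

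Consequently, some named cell is within distance $\zeta h$ of $r$ with probability at most $(q+1)e^{-2(p/2-\zeta)^2h}$. Outside this event, the run on $c_r$ with the same coins and erasures is identical, and its output is wrong. □

This class is not sparse, and by Theorem 1.2 it cannot be made $\mathrm{poly}(n)$-sparse below the second threshold. Above that threshold, the header can point to a single cell. The code that we need is a special case of those of Csiszár and Körner [3]. We give a direct construction with the required error bounds.

**Lemma 4.2** *If $4\eta(1-\eta)<p<1$, there are $d=\mathrm{poly}(n)$ and distributions $\nu_0,\nu_1$ on $\{0,1\}^d$ with the following properties.*

1. *The bit $s$ can be recovered with error at most $2^{-n}$ from a sample of $\nu_s$ whose bits are flipped at rate $\eta$.*
2. *After erasures at rate $p$, the two distributions are at total variation distance at most $2^{-n}$.*

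**Proof:** For $\alpha\in(0,1)$, put
$$b_1=\sqrt{1-(1-2\eta)^2\alpha^2},\qquad b_2=p+(1-p)\sqrt{1-\alpha^2}.$$
Since $1-p<(1-2\eta)^2$, expansion at $\alpha=0$ shows that $b_1<b_2$ for a small constant $\alpha$.

A *block* for a bit consists of $h$ independent bits, each equal to it with probability $(1+\alpha)/2$. We take $h$ even. By the Chernoff bound, the majority of a noisy block is wrong with probability at most $b_1^h$.

Call an erased block *tied* if it shows equally many zeros and ones. A tied string has the same probability for both values of the encoded bit. That probability is the product of a weight $p$ for each $\perp$ and a weight $(1-p)\sqrt{1-\alpha^2}/2$ for each other symbol.

The probability of a tie is therefore $b_2^h\Pr[\Gamma_h=0]$, where $\Gamma$ is a symmetric random walk with steps in $\{-1,0,1\}$. By the Cauchy–Schwarz inequality,
$$\Pr[\Gamma_h=0]=\sum_i\Pr[\Gamma_{h/2}=i]^2\ge\frac1{h+1}.$$

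Put $M=\lceil2n(h+1)b_2^{-h}\rceil$. Since $b_1<b_2$, we can choose $h=O(\log n)$ with $Mb_1^h\le1/16$. Split $s$ into $M$ uniformly random shares whose XOR is $s$, and encode each share by a block. From the noisy blocks, $s$ is recovered with error at most $1/16$.

An erased string containing a tied block is equally likely under $s=0$ and $s=1$, as one sees by flipping the share of that block. The probability that no block is tied is at most $e^{-2n}$.

Let $\nu_s$ consist of $n$ independent such encodings of $s$. Their majority errs with probability at most $(2\sqrt{1/16})^n=2^{-n}$. The distance after erasures is at most $ne^{-2n}\le2^{-n}$. □

**Theorem 4.3** *If $4\eta(1-\eta)<p<1$, there is a class of $\mathrm{poly}(n)$-sparse concepts that is easy with two rounds and requires $2^n/\mathrm{poly}(n)$ queries to $\mathrm{IMQ}^p$.*

**Proof:** Let $m$ be the largest integer with $2^{m+1}n^2d\le2^n$, so that $m=n-O(\log n)$. Reserve a header of $md$ points and a cell of $nmd$ points for each $u\in\{0,1\}^m$. For $w\in\{0,1\}^{md}$, the concept $c_{u,w}$ spells $w$ in the header and $n$ copies of $w$ in cell $u$.

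Call $(u,w)$ *good* if the decoder of Lemma 4.2, applied to the $m$ parts of a noisy copy of $w$, returns $u$ with probability at least $1-2^{-n/2}$. Our class consists of the concepts $c_{u,w}$ for good pairs. For large $n$, such a concept determines its pair. The noisy learner decodes $u$ from the header and then recovers $w$ from cell $u$ by majorities. Its error is $2^{-\Omega(n)}$.

For the lower bound, choose $u$ uniformly and draw $w$ from $\nu_{u_1}\times\dots\times\nu_{u_m}$. By Markov's inequality, the pair is good except with probability $n2^{-n/2}$. Let the output $c_{u',w'}$ name cell $u'$.

Run a $q$-query algorithm with $\mathrm{IMQ}^p$ on the function that has header $w$ and empty cells. For every $u$, the distribution of its view is within distance $n2^{-n}$ of the distribution for $u=0^m$. It therefore names cell $u$ with probability at most $(q+1)2^{-m}+n2^{-n}$.

If it does not name that cell, its run on $c_{u,w}$ is identical and its output is wrong. Error at most $1/3$ on the class thus requires $q=\Omega(2^m)$. □

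**Lemma 4.4** *If $p>H(\eta)$, there is a class of $n$-sparse concepts that is easy with one round and cannot be identified from $\mathrm{IMQ}^p$.*

**Proof:** Fix $\rho',\rho$ with $1-p<\rho'<\rho<1-H(\eta)$. By the coding theorem [6], for large $n$ there is a set of at least $2^{\rho n}$ words of length $n$, each decodable from $\eta$-noise with error $2^{-\Omega(n)}$. Let the concepts spell these words on $n$ fixed points.

With probability $1-o(1)$, the oracle $\mathrm{IMQ}^p$ answers at most $\rho'n$ of those points. For each such erasure pattern on the domain and each setting of the coins, a learner has at most $2^{\rho'n}$ possible outputs. Its probability of success on a uniform target is therefore $o(1)$. □

This completes the proof of Theorem 1.1. Part 1 holds because $\mathrm{IMQ}^p$ imitates $\mathrm{NMQ}^\eta$. Part 2 follows from Corollary 3.8 and Theorem 4.1, part 3 from Lemma 3.9 and Theorem 4.3, and part 4 from Lemma 4.4.

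## 5 Concluding Remarks

Each of the three classical orders on channels marks a change in the price of exchanging one faulty teacher for the other. The first two transitions are caused by adaptivity. For a one-round learner, the proof of Lemma 3.9 can be restricted to the points it queries, and the price is polynomial for all $p\le H(\eta)$.

The bound on the number of rounds is needed for Theorem 1.2 and for the upper bound in part 2 of Theorem 1.1. The other bounds in Theorem 1.1 hold without it. Our exponent $a$ grows quickly with $k$, and we do not know whether it can be made independent of $k$. Holding out one color is a form of sample splitting, and the difficulty of doing so over many rounds resembles the one studied in adaptive data analysis [4]. We also leave open the exact exponent in part 2 and the single value $p=4\eta(1-\eta)$.

Finally, our upper bounds concern queries and not running time. The computational wiretap codes of [9,10] suggest that no general time-efficient replacement exists beyond $p=2\eta$.
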